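# Deciding When to Ask: Minimax False Alarms Under Drift and Hidden Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who does not know a planner's preferences often cannot tell whether a deployed decision is still adequate. To avoid missing a harmful shift, the auditor must then ask the planner for a review, and some reviews will be unnecessary. How many? We answer this question for objectives that weight $d$ criteria by a hidden vector, when the environment has total drift $V$ and every violation of the tolerance by a margin $\eta$ must be caught. Under expectation risk, with a fixed finite set of decisions and $1\le V\le1/\eta$, the minimax number of false alarms has order
$$V^{\,1-2^{2-d}}/\eta .$$
We also determine the order for every larger $V$. A decision-agnostic monitor needs at most $2V/\eta$ alarms. With $K$ competing decisions and small $\eta$, it can be improved on only when $V$ exceeds the order $K^{2^{d-2}}$. Under CVaR risk the sublinear rate disappears, and the minimax order is $\min\{V/\eta,\eta^{-(d-1)}\}$. The upper bound under expectation risk rests on a sharp geometric inequality: along a path of length $V\ge1$ in the unit ball of $\mathbb R^D$, the convex hull of the past moves a total Hausdorff distance $O_D(V^{1-2^{1-D}})$.

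## 1 Introduction

Operational plans are expensive to revisit, so a monitor should call for a review only when a plan may have become materially suboptimal. Zheng, Wiberg and Zhu (2026) formalize this goal. Their procedure, RADAR, infers the planner's preferences from the deployed decision and tests its optimality gap under the current distribution. They also observe that one decision may be rationalized by many preferences. The gap is then known only up to a range, and the audit is indeterminate when that range straddles the tolerance. More context data do not help.

An indeterminate audit can always be settled by asking the planner. If the planner reviews the decision and keeps it, the alarm was false, but it rules out some preferences and makes later audits sharper. This raises a question about the whole service life of a decision: *how many false alarms must a monitor raise if it may not miss a harmful shift?* Two features make the count difficult.

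First, a false alarm carries little information. It shows that the decision is adequate in one environment, and says nothing about how close the call was. Second, the environment has to move in order to create new doubt. The count therefore depends on how efficiently a path of limited length can keep leaving the region that has already been cleared.

For an illustration, take three criteria and one competing decision. Up to scale, an environment is then a point in a plane, and under expectation risk every mixture of cleared environments is cleared. An environment that drifts along a line soon runs out of room. One that spirals slowly outward does better: with $V$ turns, it escapes the convex hull of its past by a total distance of order $\sqrt V$. In higher dimensions a uniform spiral suggests the exponents $2/3,\,3/4,\,4/5,\dots$. The true exponents are $3/4,\,7/8,\,15/16,\dots$.

We make three contributions. First, we find the minimax number of false alarms under expectation risk, up to constants, for every dimension, drift budget and small margin. A monitor that solves one linear program per competitor in each period attains it. Second, we show when decision focus stops helping in the worst case, namely with many competitors or under tail risk. Third, we prove the underlying inequality for running maxima of affine functions and deduce the sharp bound for convex hulls of paths.

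*Related Work.* Podkopaev and Ramdas (2022) and Timans et al. (2025) monitor risk under a known loss. Zheng, Wiberg and Zhu (2026) allow latent preferences and control false alarms sequentially when the gap is identified. They note that further observed decisions can only narrow the identified range, but give no rate. In online inverse linear optimization (Bärmann, Pokutta and Schneider 2017; Gollapudi et al. 2021), the optimal regret $O(\sqrt d)$ is now known (Sakaue 2026; Gupta et al. 2026). There the expert's choice is revealed in every round, and the learner never has to certify a decision.

Closest to our setting is learning from one-sided feedback (Helmbold, Littlestone and Long 2000) and with abstention (Li, Littman and Walsh 2008). Syed, Slivkins and Mishra (2009) study a safe classifier that predicts "positive" whenever some consistent concept does. They bound its false positives by $(1+1/\delta)^d$ for hyperplanes with margin $\delta$ in $\mathbb R^d$. Our monitor is their rule applied to optimality gaps, and we claim no novelty for it. Réveillard et al. (2025) analyze a convex-hull version for i.i.d. inputs. None of these bounds uses a drift budget, which we take from Besbes, Gur and Zeevi (2015).

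For our problem, standard arguments give $O(\min\{V/\eta,\eta^{-d/2}\})$, the second term by the cap counting used in convex approximation (Dudley 1974). For $d\ge3$ and fixed $K$, our rate is smaller by a power of $\eta$ whenever $V=\eta^{-s}$ with $0<s<(d-1)/2$, and it has a matching lower bound.

The growth of the convex hull of a curve is also central to the theory of self-contracted curves. Manselli and Pucci (1991) and Longinetti, Manselli and Venturi (2015) use mean width to bound the length of curves that always leave their hull in a normal direction. Daniilidis, Deville and Durand-Cartagena (2019) study relaxed cone conditions. Our inequality places no condition on the direction of motion.

## 2 Problem Setup

Let $\mathcal Z=\{z_0,z_1,\dots,z_K\}$ consist of the incumbent $z_0$ and $K\ge1$ competitors. The hidden preference $\theta^\star$ lies in the probability simplex $\Theta\subset\mathbb R^d$, where $d\ge2$. A context is a matrix $X\in[0,1]^{(K+1)\times d}$ with rows $X_0,\dots,X_K$, and decision $z_i$ costs $\langle X_i,\theta\rangle$.

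In period $t=0,\dots,T$ the context has law $\mathbb P_t$. The risk and the optimality gap are
$$R_t(z_i,\theta)=\rho^{\mathbb P_t}\big[\langle X_i,\theta\rangle\big],\qquad \Delta_t(\theta)=R_t(z_0,\theta)-\min_{z\in\mathcal Z}R_t(z,\theta).$$
Here $\rho$ is either the expectation or, for some $q\in(0,1)$, the tail risk $\mathrm{CVaR}_q(Y)=\inf_{s}\{s+\mathbb E(Y-s)_+/(1-q)\}$. In both cases $R_t$ takes values in $[0,1]$ and is $1$-Lipschitz in $\theta$ for the $\ell_1$ norm.

Write $\|R_t-R_s\|=\max_{z,\theta}|R_t(z,\theta)-R_s(z,\theta)|$. Under expectation risk this is the largest change in an entry of the mean context. An *instance* is a path $(\mathbb P_t)$ together with a preference $\theta^\star$ such that
$$\Delta_0(\theta^\star)=0,\qquad \sum_{t=1}^T\|R_t-R_{t-1}\|\le V. \tag{1}$$
Throughout, $V\ge1$, the tolerance is $\tau\in[0,1/2]$, and the margin is $\eta\in(0,1]$.

The monitor knows $\mathbb P_0$. In each period $t\ge1$ it observes $\mathbb P_t$ and may raise an alarm, which triggers a review by the planner.

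- If $\Delta_t(\theta^\star)\le\tau$, the incumbent is kept, the alarm is *false*, and monitoring continues.
- Otherwise the incumbent is replaced and monitoring ends.

The review reveals nothing else. For $\tau=0$ it is simply a re-optimization with ties broken in favor of the incumbent.

A *miss* is a monitored period with $\Delta_t(\theta^\star)\ge\tau+\eta$ and no alarm. A possibly randomized monitor is *safe* if, on every instance, the probability that it has a miss is at most $1/2$. We study
$$F_\rho(K,V,\eta)=\sup_T\ \inf_{\text{safe monitors}}\ \sup_{\text{instances}}\ \mathbb E[\text{number of false alarms}].$$

Two benchmarks frame the problem. A monitor that knows $\theta^\star$ needs no false alarms. The *decision-agnostic* monitor alarms whenever $\|R_t-R_s\|\ge\eta/2$, where $s$ is the time of the last alarm, or $0$. It never misses and raises at most $2V/\eta$ alarms.

**Remark 2.1 (Advance knowledge and delay).** Each of our lower bounds uses a single path, so it holds even if the monitor sees the whole path in advance. It also holds if the monitor is allowed any fixed detection delay, because repeating an environment costs no drift.

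## 3 Proposed Method

### 3.1 Monitoring the Upper End of the Identified Range

The *range monitor* keeps the set of preferences that are consistent with everything the planner has done. It does not need to know $V$. It can also use empirical gaps $\widehat\Delta_t$ in place of $\Delta_t$, provided that
$$\sup_{\theta\in\Theta}|\widehat\Delta_t(\theta)-\Delta_t(\theta)|\le\eta/8\qquad\text{for all }t. \tag{2}$$

*Step 1: Initial Preference Set.* Set $\widehat\Theta=\{\theta\in\Theta:\widehat\Delta_0(\theta)\le\eta/8\}$.

*Step 2: Alarm Rule.* In period $t$, alarm if $\max_{\theta\in\widehat\Theta}\widehat\Delta_t(\theta)\ge\tau+7\eta/8$.

*Step 3: Update.* After a false alarm, intersect $\widehat\Theta$ with $\{\theta:\widehat\Delta_t(\theta)\le\tau+\eta/8\}$.

Under expectation risk, $\widehat\Theta$ is a polytope and Step 2 consists of $K$ linear programs. Condition (2) then holds as soon as every entry of every mean context is estimated within $\eta/16$. By Hoeffding's inequality, $128\,\eta^{-2}\log\big(2(K+1)d(T+1)/\alpha\big)$ i.i.d. contexts per period achieve this with probability at least $1-\alpha$.

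### 3.2 Theoretical Guarantees

Define the rate function by
$$\Gamma_0(V,\varepsilon)=1,\qquad \Gamma_n(V,\varepsilon)=\min\Big\{\varepsilon^{-n/2},\ \sqrt{V\,\Gamma_{n-1}(V,\varepsilon)}\Big\}. \tag{3}$$
Unrolling the recursion gives
$$\Gamma_n(V,\varepsilon)=\min_{0\le j\le n}\ V^{\,1-2^{-j}}\,\varepsilon^{-(n-j)2^{-j-1}}. \tag{4}$$

Constants such as $c_d$ and $C_d$, and those implied by $\asymp_d$, are positive and depend only on their subscripts. Whenever (2) holds, the range monitor has no misses and meets each upper bound below. All proofs are in the appendices.

**Theorem 3.1 (Minimax false alarms under expectation risk).** *Let $\eta\le(16d)^{-4}$. For all $K\ge1$ and $V\ge1$,*
$$c_d\,\frac{\Gamma_{d-2}(V,\eta)}{\eta}\ \le\ F_{\mathbb E}(K,V,\eta)\ \le\ C_d\,K\,\frac{\Gamma_{d-2}(V,\eta)}{\eta}.$$
*In particular, for fixed $K$ and $V\le1/\eta$, the minimax order is $V^{1-2^{2-d}}/\eta$.*

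Comparing consecutive terms in (4) shows that the exponent of $V$ changes $d-2$ times, at $V=\eta^{-1},\eta^{-3/2},\dots,\eta^{-(d-1)/2}$. The count then saturates at order $\eta^{-d/2}$. The next result shows that the factor $K$ is necessary when the margin is small.

**Theorem 3.2 (Dependence on the number of competitors).** *Let $d\ge3$, $\eta\le(16d)^{-4}$ and $1\le V\le\eta^{-1/2}$. For all $K\ge1$,*
$$F_{\mathbb E}(K,V,\eta)\ \asymp_d\ \frac{\min\{V,\ K\,V^{1-2^{2-d}}\}}{\eta}.$$

In this range, the decision-agnostic monitor is therefore optimal up to constants as long as $V\le K^{2^{d-2}}$. Under tail risk it is optimal even against one competitor, until the count reaches the size of an $\eta$-net of the preference simplex.

**Theorem 3.3 (Minimax false alarms under CVaR).** *Let $q\in(0,1)$ and $\eta\le q/(8d^2)$. For all $K\ge1$ and $V\ge1$,*
$$F_{\mathrm{CVaR}_q}(K,V,\eta)\ \asymp_{d,q}\ \min\{V/\eta,\ \eta^{-(d-1)}\}.$$

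*The Geometric Inequality.* Under expectation risk, the boundary of the consistent preference set is locally the graph of a maximum of affine functions of $d-2$ variables. Each false alarm raises this maximum somewhere. The following theorem bounds the total of these increases.

**Theorem 3.4 (Increments of a running maximum).** *Let $n\ge0$ and $V\ge1$. Let $b_0,\dots,b_N$ be affine functions on $Q=[0,1]^n$ with $|b_k|\le1$ and $\sum_{k=1}^N\|\nabla b_k-\nabla b_{k-1}\|_1\le V$. Put*
$$\bar b_k=\max_{j\le k}b_j,\qquad e_k=\max_Q\,(\bar b_k-\bar b_{k-1}).$$
*Then, for every $\varepsilon>0$,*
$$\sum_{k:\,e_k\ge\varepsilon}e_k\ \le\ C_n\,\Gamma_n(V,\varepsilon).$$
*In particular, $\sum_k e_k\le C_nV^{1-2^{-n}}$.*

The proof splits the increments by the diameter of the region in which they occur. A potential function shows that increments on regions of diameter below $w$ total at most $wV$. Every other increment is visible on a set of coordinate slices of measure at least $w/2$, where induction on the dimension applies. Balancing the two bounds produces the square root in (3).

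**Corollary 3.5 (Growth of the convex hull of a path).** *Let $x_0,\dots,x_N$ lie in the Euclidean unit ball of $\mathbb R^D$, with $\sum_k\|x_k-x_{k-1}\|_2\le V$ and $V\ge1$. Then*
$$\sum_{k=1}^N\operatorname{dist}\big(x_k,\operatorname{conv}\{x_0,\dots,x_{k-1}\}\big)\ \le\ C_D\,V^{1-2^{1-D}}.$$
*For every $V\ge1$, some such path makes the sum at least $c_DV^{1-2^{1-D}}$.*

## 4 Examples

Table 1 evaluates Theorem 3.1 in low dimensions.

| | $1\le V\le\eta^{-1}$ | $\eta^{-1}\le V\le\eta^{-3/2}$ | $\eta^{-3/2}\le V\le\eta^{-2}$ | $V\ge\eta^{-2}$ |
|---|---|---|---|---|
| $d=2$ | $\eta^{-1}$ | $\eta^{-1}$ | $\eta^{-1}$ | $\eta^{-1}$ |
| $d=3$ | $V^{1/2}\eta^{-1}$ | $\eta^{-3/2}$ | $\eta^{-3/2}$ | $\eta^{-3/2}$ |
| $d=4$ | $V^{3/4}\eta^{-1}$ | $V^{1/2}\eta^{-5/4}$ | $\eta^{-2}$ | $\eta^{-2}$ |
| $d=5$ | $V^{7/8}\eta^{-1}$ | $V^{3/4}\eta^{-9/8}$ | $V^{1/2}\eta^{-3/2}$ | $\eta^{-5/2}$ |

Table 1: Order of the minimax number of false alarms under expectation risk, for fixed $K$.

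*Two or Three Criteria.* With a single scalar trade-off, the count does not grow with drift under either risk. With three criteria, as in the set-identified linear program of Zheng, Wiberg and Zhu (2026), the two risks separate. For $V\le1/\eta$, the count has order $\sqrt V/\eta$ under expectation and $V/\eta$ under CVaR.

*Four or More Criteria.* The hardest drift sweeps an $M_1\times\dots\times M_{d-2}$ grid of trade-offs in odometer order, and repeats the sweep on the order of $1/\eta$ times. Each grid point forces an alarm in each sweep. Coordinate $l$ consumes total drift of order $M_1\cdots M_{l-1}M_l^2$. A grid with equal sides therefore has at most order $V^{(d-2)/(d-1)}$ points. The optimal grid for $V\le1/\eta$ has sides $V^{1/2},V^{1/4},V^{1/8},\dots$, whose product is $V^{1-2^{2-d}}$.

## 5 Discussion and Future Work

With hidden preferences, decision-focused monitoring still saves reviews under expectation risk, but the worst-case saving grows very slowly with drift. Its exponent halves with each additional criterion. The lower bounds hold with exact knowledge of the distributions, so better estimation cannot remove them. They do rely on the review revealing only whether the incumbent is kept, which suggests that planners should also report how close the call was.

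Our guarantees are worst-case, and we have not optimized their dependence on $d$. We have not determined the sharp dependence on $K$ when $V>\eta^{-1/2}$. Random drift and continuous decision sets with curvature are natural next cases.

## Appendix A. Increments of a Running Maximum

We write $\|g\|_S=\sup_S|g|$, and $|\cdot|$ for the Euclidean norm.

**Lemma A.1 (Properties of the rate function).** *Let $V\ge1$ and $\varepsilon>0$, and abbreviate $\Gamma_l=\Gamma_l(V,\varepsilon)$.*

*(i) $\Gamma_n\le V^{1-2^{-n}}$, with equality if $\varepsilon\le1/V$.*

*(ii) $\Gamma_n$ is nonincreasing in $\varepsilon$, and $\Gamma_n(V,\varepsilon/s)\le s^{n/2}\Gamma_n(V,\varepsilon)$ for $s\ge1$.*

*(iii) If $\varepsilon\le1$ and $l\ge1$, then $1\le\Gamma_l/\Gamma_{l-1}\le\varepsilon^{-1/2}$ and $\Gamma_l^2/\Gamma_{l-1}\le V$.*

*Proof.* The inequality in (i) is the term $j=n$ of (4). Equality follows by induction from (3), since $\varepsilon^{-n/2}\ge V^{n/2}\ge V^{1-2^{-n}}$. Part (ii) is immediate from (4).

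For (iii), the bounds $\Gamma_{l-1}\le\varepsilon^{-(l-1)/2}$ and $\Gamma_{l-1}\le V$ show that both terms defining $\Gamma_l$ in (3) are at least $\Gamma_{l-1}$. Passing from $l-1$ to $l$ multiplies the $j$th term of (4) by $\varepsilon^{-2^{-j-1}}\le\varepsilon^{-1/2}$, which gives the upper bound on the ratio. The last inequality is part of (3). ∎

In the next four lemmas, $n\ge1$ and the notation is that of Theorem 3.4. Diameters are taken in the $\ell_\infty$ norm. Fix $w\in(0,1]$. For a continuous convex function $g$ on $Q$, define
$$H(g)=\min_{p,p'\in Q:\ \|p-p'\|_\infty\ge w}\max\{g(p),g(p')\},\qquad \Psi(g)=H(g)-\min_Qg\ \ge0.$$
Thus $\Psi(g)$ is the height above the minimum at which the sublevel set of $g$ first reaches diameter $w$.

**Lemma A.2 (Tilting and truncation).** *Let $g$ be continuous and convex on $Q$.*

*(i) For every affine $b$, $\ \Psi(g+b)\le\Psi(g)+w\|\nabla b\|_1$.*

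*(ii) $\Psi(g_+)\le\Psi(g)$. If $\min g=-e<0$ and $\{g\le0\}$ has diameter less than $w$, then $\Psi(g_+)=\Psi(g)-e$.*

*Proof.* (i) Let $p,p'$ attain $H(g)$, and let $u$ minimize $g+b$. By convexity, on the triangle $\operatorname{conv}\{u,p,p'\}$ we have
$$g\le\max\{g(u),H(g)\}\le g(u)+\Psi(g).$$
This triangle has diameter at least $w$. Shrink it about $u$ until its diameter is exactly $w$. The smaller triangle contains $u$, so on it $b\le b(u)+w\|\nabla b\|_1$, and hence
$$g+b\le\min_Q(g+b)+\Psi(g)+w\|\nabla b\|_1.$$
It also contains two points at distance $w$, so the right side bounds $H(g+b)$.

(ii) We have $\Psi(g_+)=H(g)_+-(\min g)_+$. This is at most $\Psi(g)$, because the positive part is nondecreasing and $1$-Lipschitz. Under the extra hypothesis $H(g)>0$, so $\Psi(g_+)=H(g)=\Psi(g)-e$. ∎

For each $k$ with $e_k>0$, let $U_k=\{u\in Q:b_k(u)\ge\bar b_{k-1}(u)\}$. The function $b_k-\bar b_{k-1}$ is concave, so $U_k$ is convex. Let $u_k$ be a point where this function attains its maximum $e_k$. Call $k$ *narrow* if $\operatorname{diam}U_k<w$, and *wide* otherwise.

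**Lemma A.3 (Narrow increments).** $\sum_{k\text{ narrow}}e_k\le wV$.

*Proof.* The convex functions $g_k=\bar b_k-b_k$ satisfy $g_0=0$ and
$$g_k=(\bar b_{k-1}-b_k)_+=\big(g_{k-1}+(b_{k-1}-b_k)\big)_+ .$$
The two parts of Lemma A.2 give
$$\Psi(g_k)\le\Psi(g_{k-1})+w\|\nabla b_k-\nabla b_{k-1}\|_1-e_k\mathbf 1\{k\text{ narrow}\}.$$
Sum over $k$, and use $\Psi(g_0)=0\le\Psi(g_N)$. ∎

Let $E_n(V,\varepsilon)$ be the supremum of $\sum_{k:e_k\ge\varepsilon}e_k$ over all sequences allowed in Theorem 3.4.

**Lemma A.4 (Wide increments).** $\displaystyle\sum_{k\text{ wide},\ e_k\ge\varepsilon}e_k\le\frac{4n}{w}\,E_{n-1}(V,\varepsilon/2)$.

*Proof.* For $1\le l\le n$ and $s\in[0,1]$, restrict all the functions to the slice of $Q$ on which coordinate $l$ equals $s$. The restrictions satisfy the hypotheses of Theorem 3.4 in dimension $n-1$. Let $e_k^{l,s}$ be their increments, which are continuous in $s$.

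Let $k$ be wide with $e_k\ge\varepsilon$. By concavity, $b_k-\bar b_{k-1}\ge e_k/2$ on the convex set $(u_k+U_k)/2$. This set projects onto an interval of length at least $w/2$ on some coordinate axis $l$. For every $s$ in that interval, $e_k^{l,s}\ge e_k/2$. Hence
$$\frac{w\,e_k}{4}\le\sum_{l=1}^n\int_0^1e_k^{l,s}\,\mathbf 1\{e_k^{l,s}\ge\varepsilon/2\}\,ds .$$
Summing over $k$ bounds the right side by $nE_{n-1}(V,\varepsilon/2)$. ∎

The next lemma is a form of the classical cap-counting estimate. We include a proof for completeness.

**Lemma A.5 (Bound without a drift budget).** $E_n(V,\varepsilon)\le C_n\varepsilon^{-n/2}$.

*Proof.* For $y\in\mathbb R^n$, let $\mu_k(y)=\min_{u\in Q}\{\bar b_k(u)+|u-y|^2\}$. These functions are nondecreasing in $k$, and $\mu_N-\mu_0\le2$.

Suppose $e_k>0$, and put $\xi=\nabla b_k\in[-2,2]^n$. Minimizing $b_k(u)+|u-y|^2$ over all of $\mathbb R^n$ gives $\mu_k(y)\ge b_k(y)-|\xi|^2/4$. Evaluating at $u_k$ gives $\mu_{k-1}(y)\le b_k(u_k)-e_k+|u_k-y|^2$. Therefore
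$$\mu_k(y)-\mu_{k-1}(y)\ge e_k-|y-u_k-\xi/2|^2 .$$
The right side is at least $e_k/2$ on a ball of radius $\sqrt{e_k/2}\le1$, and this ball lies in $[-2,3]^n$. Integrating over that box and summing over $k$ yields $\sum_ke_k^{1+n/2}\le C_n$. The claim follows. ∎

*Proof of Theorem 3.4.* For $n=0$ the increments telescope, so $E_0\le2$. Let $n\ge1$ and assume the result in dimension $n-1$. Choose $w=\sqrt{\Gamma_{n-1}(V,\varepsilon)/V}$, which is at most $1$ by Lemma A.1(i). Lemmas A.3, A.4 and A.1(ii) give
$$E_n(V,\varepsilon)\le wV+\frac{4n}{w}E_{n-1}(V,\varepsilon/2)\le\big(1+4n\,2^{n/2}C_{n-1}\big)\sqrt{V\,\Gamma_{n-1}(V,\varepsilon)} .$$
Together with Lemma A.5 and (3), this completes the induction. The last assertion follows from Lemma A.1(i) by letting $\varepsilon\downarrow0$. ∎

## Appendix B. Construction of the Hardest Drift

From now on, $n=d-2$, $Q=[0,1]^n$ and $A=(16d)^2$. The construction moves $L$ affine functions, one for each active competitor. Theorem 3.1 and Corollary 3.5 need only $L=1$.

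**Lemma B.1 (Odometer sweep).** *Let $L\ge1$ be an integer, with $L=1$ if $n=0$. Put $h=AL^2\eta$, and suppose that $h\le1$ and $L\,\Gamma_n(V,h)\le V$. Then there are a horizon $T$ and affine functions $b_{t,c}$ on $Q$, for $1\le t\le T$ and $1\le c\le L$, with the following properties.*

*(i) $\|b_{t,c}\|_Q\le1/(64d)$.*

*(ii) $\sum_{t=2}^T\max_c\|b_{t,c}-b_{t-1,c}\|_Q\le V/(16d)$.*

*(iii) For at least $2^{-n-1}L\,\Gamma_n(V,h)/(A\eta)$ periods $t$, there are $c$ and $u\in Q$ such that $b_{t,c}(u)\ge b_{s,c'}(u)+\eta$ for all $s<t$ and all $c'$.*

*Proof.* Write $\Gamma_l=\Gamma_l(V,h)$. Set $M_0=\lfloor1/h\rfloor$, and $M_l=\lfloor\Gamma_l/\Gamma_{l-1}\rfloor$ for $1\le l\le n$. By Lemma A.1(iii) these are positive integers, and for $1\le l\le n$,
$$M_l^2\le1/h,\qquad M_1\cdots M_{l-1}M_l^2\le V,\qquad 2^{-n}\Gamma_n\le M_1\cdots M_n\le\Gamma_n. \tag{5}$$
Rescale $Q$ by $x_l(u)=2LM_lu_l$. For a *level* $\lambda$ and a *contact point* $p\in\mathbb Z^n$, define the affine function
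$$\phi_{\lambda,p}(u)=\lambda+|x(u)|^2-|x(u)-p|^2 .$$
In each period, each $c$ has a level and a contact point, and $b_{t,c}=\eta\,\phi_{\lambda,p}$.

Time is divided into blocks indexed by $(i_0,\dots,i_n)$, where $0\le i_l<M_l$, in lexicographic order. During a block, $c$ has the contact point
$$p=2L\,(i_1,\dots,i_n)+(0,\dots,0,c-1).$$
In the first period of the block, all levels are set to $L^2i_0$. Then come $L^2$ rounds. In each round the indices $c=1,\dots,L$ raise their levels by $1$, one index per period. Call these the *raising periods*.

*Property (iii).* The number of raising periods is $L^3M_0\cdots M_n\ge2^{-n-1}L^3\Gamma_n/h$, which is the required count. Let a raising period create the pair $(\lambda,p)$, and let $u\in Q$ satisfy $x(u)=p$. For any pair $(\lambda',p')$ used in an earlier period,
$$\phi_{\lambda,p}(u)-\phi_{\lambda',p'}(u)=\lambda-\lambda'+|p-p'|^2 .$$
This is at least $1$ in each of the three possible cases.

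- The earlier pair has a smaller $i_0$. Then $\lambda'\le L^2i_0\le\lambda-1$.
- It has the same $i_0$ and lies in a different block. Then $|p-p'|\ge L$ and $\lambda-\lambda'\ge1-L^2$.
- It lies in the same block. Then either $\lambda'\le\lambda-1$, or $\lambda'=\lambda$ and $p'\ne p$.

*Property (i).* Levels lie in $[0,L^2M_0]$, and $x_l,p_l\in[0,2LM_l]$. Since $\eta L^2=h/A$, (5) gives
$$\|b_{t,c}\|_Q\le\frac hA\Big(M_0+4\sum_{l=1}^nM_l^2\Big)\le\frac{1+4n}{A}\le\frac1{64d}.$$

*Property (ii).* A raising period contributes $\eta$. At the start of a new block, each level changes by at most $L^2$. A unit change of $i_l$, for $l\ge1$, moves $p_l$ by $2L$ and so changes $\phi$ by at most $8L^2M_l$ on $Q$. The total variation of $i_l$ over all blocks is at most $2M_0\cdots M_l$. The sum in (ii) is therefore at most
$$\eta L^2M_0\Big[(L+1)M_1\cdots M_n+16\sum_{l=1}^nM_1\cdots M_{l-1}M_l^2\Big]\le\frac{(2+16n)V}{A}\le\frac V{16d},$$
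where we used (5) and $L\Gamma_n\le V$. ∎

*Proof of Corollary 3.5.* By separation and positive homogeneity,
$$\operatorname{dist}\big(x_k,\operatorname{conv}\{x_j:j<k\}\big)\le\max_{\|y\|_\infty=1}\Big(\langle x_k,y\rangle-\max_{j<k}\langle x_j,y\rangle\Big)_+ .$$
Parametrize each of the $2D$ facets of $[-1,1]^D$ by $[0,1]^{D-1}$. On each facet, the functions $\langle x_k,y\rangle/(2D)$ satisfy the hypotheses of Theorem 3.4. Summing over the facets gives the upper bound.

For sharpness, apply Lemma B.1 with $n=D-1$, $L=1$ and $\eta=1/(AV)$. Define $x_t\in\mathbb R^D$ by $b_{t,1}(u)=\langle x_t,(1,u)\rangle$. The coefficient vector of an affine function $b$ has norm at most $2d\|b\|_Q$. By (i) and (ii), the path therefore lies in the unit ball and has length at most $V$. In each period counted in (iii), $x_t$ is at distance at least $\eta/\sqrt D$ from the hull of its predecessors. The sum is thus at least $c_D\Gamma_n(V,1/V)=c_DV^{1-2^{1-D}}$. ∎

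## Appendix C. Proofs of the Monitoring Guarantees

### C.1 Upper Bounds

**Lemma C.1 (Safety and witnesses).** *Assume (2), under either risk. Then the range monitor has no misses. If its false alarms occur at $t_1<\dots<t_N$, and $t_0=0$, there are $\theta^1,\dots,\theta^N\in\Theta$ with*
$$\Delta_{t_k}(\theta^k)\ge\tau+\tfrac34\eta,\qquad \Delta_{t_j}(\theta^k)\le\tau+\tfrac14\eta\quad(0\le j<k). \tag{6}$$
*Moreover, $N\le\min\{4V/\eta,\ C_d\,\eta^{-(d-1)}\}$.*

*Proof.* By (1) and (2), $\theta^\star$ belongs to the initial set and survives every update. If $\Delta_t(\theta^\star)\ge\tau+\eta$, then $\widehat\Delta_t(\theta^\star)\ge\tau+7\eta/8$, so the monitor alarms. Taking $\theta^k$ to be a maximizer in Step 2 at time $t_k$ gives (6).

By (6), $\eta/2\le\Delta_{t_k}(\theta^k)-\Delta_{t_{k-1}}(\theta^k)\le2\|R_{t_k}-R_{t_{k-1}}\|$. Summing over $k$ gives $N\le4V/\eta$. For $1\le j<k$, we also have $\eta/2\le\Delta_{t_j}(\theta^j)-\Delta_{t_j}(\theta^k)\le2\|\theta^j-\theta^k\|_1$. The $\theta^k$ are thus $\eta/4$-separated in a simplex of dimension $d-1$, and comparing volumes gives the second bound. ∎

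**Lemma C.2 (Reduction to a running maximum).** *Let $a_1,\dots,a_N$ be affine on $\Theta$, with $\|a_k\|_\Theta\le2$ and $\sum_{k\ge2}\|a_k-a_{k-1}\|_\Theta\le2V$. Suppose that there are $\theta^\star,\theta^1,\dots,\theta^N\in\Theta$ with*
$$a_k(\theta^\star)\le0,\qquad a_k(\theta^k)\ge\eta/2,\qquad a_j(\theta^k)\le0\quad(j<k).$$
*Then $N\le C_d\,\Gamma_n(V,\eta)/\eta$.*

*Proof.* Use $(\theta_1,\dots,\theta_{n+1})$ as coordinates on $\Theta$. Each partial derivative of an affine function $a$ is a difference of two vertex values, so $|\partial_la|\le2\|a\|_\Theta$. Let $r_k=\max_l|\partial_la_k|$. Since $\eta/2\le a_k(\theta^k)-a_k(\theta^\star)\le2r_k$, we have $r_k\in[\eta/4,4]$.

Partition the indices $k$ into classes according to three labels: a coordinate $l$ attaining $r_k$, the sign $\sigma$ of $\partial_la_k$, and the number $r\in\{4,2,1,\frac12,\dots\}$ with $r/2<r_k\le r$.

Fix a class. Put $v=-\sigma\theta_l$, and let $u\in Q$ collect the other $n$ coordinates. For $k$ in the class,
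$$a_k=r_k\,\big(b_k(u)-v\big),$$
where $b_k$ is affine with all slopes in $[-1,1]$. Since $a_k$ vanishes somewhere on $\Theta$, we have $|b_k|\le1$ at some point of $Q$. Hence $\|b_k\|_Q\le n+1$.

For $j,k$ in the class and $m\ne l$,
$$\Big|\frac{\partial_ma_k}{r_k}-\frac{\partial_ma_j}{r_j}\Big|\le\frac{|\partial_ma_k-\partial_ma_j|+|r_k-r_j|}{r_k}\le\frac{8}{r}\,\|a_k-a_j\|_\Theta .$$
So the gradients of the $b_k$ have total $\ell_1$ variation at most $16nV/r$ along the class. If $j<k$ are in the class and $(u,v)$ are the coordinates of $\theta^k$, then
$$b_j(u)\le v\le b_k(u)-\frac{\eta}{2r}.$$

Apply Theorem 3.4 to the functions $b_k/(n+1)$, with budget $16V/r\ge1$ and $\varepsilon=\eta/(2(n+1)r)$. Every member of the class after the first has increment at least $\varepsilon$. The class therefore has at most $1+C_n\Gamma_n(16V/r,\varepsilon)/\varepsilon$ members.

Let $j^\ast$ attain the minimum in (4) for $\Gamma_n(V,\eta)$. Using the same term to bound $\Gamma_n(16V/r,\varepsilon)$, the size of the class is at most
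$$1+C_d\,r^{\kappa}\,\frac{\Gamma_n(V,\eta)}{\eta},\qquad \kappa=2^{-j^\ast}+(n-j^\ast)2^{-j^\ast-1}\in[2^{-n},\,1+n/2].$$
The sum of $r^\kappa$ over dyadic $r\le4$ is bounded in terms of $d$. The number of nonempty classes is $O(d\log(2/\eta))$, which is at most $C_d\Gamma_n(V,\eta)/\eta$ because $\Gamma_n(V,\eta)\ge1$. Summing over the classes proves the lemma. ∎

### C.2 Lower Bounds

The following indistinguishability argument uses the kind of sequence that defines the diameter of a concept class in Syed, Slivkins and Mishra (2009).

**Lemma C.3 (Forced alarms).** *Consider a path with drift at most $V$ and $\Delta_0\equiv0$. Suppose that $\Delta_t(\theta^\star)\le\tau$ for all $t$, and that there are times $t_1<\dots<t_N$ and preferences $\theta^1,\dots,\theta^N$ with*
$$\Delta_{t_k}(\theta^k)\ge\tau+\eta,\qquad \Delta_t(\theta^k)\le\tau\quad(t<t_k).$$
*Then $F_\rho(K,V,\eta)\ge N/2$.*

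*Proof.* Run a safe monitor on this path under $\theta^\star$ and under $\theta^k$, with the same internal randomness. Both are instances. Every review before $t_k$ keeps the incumbent in both runs, so the two runs take the same action at $t_k$. Under $\theta^k$, safety forces an alarm at $t_k$ with probability at least $1/2$. Under $\theta^\star$, that alarm is false. Sum over $k$. ∎

**Lemma C.4 (Embedding the sweep).** *Under the hypotheses of Lemma B.1, if $L\le K$, then*
$$F_{\mathbb E}(K,V,\eta)\ge2^{-n-2}\,\frac{L\,\Gamma_n(V,AL^2\eta)}{A\eta}.$$

*Proof.* Every affine function from $\Theta$ to $[0,1]$ equals $\langle x,\theta\rangle$ for some $x\in[0,1]^d$. It therefore suffices to specify affine costs and to take each $\mathbb P_t$ to be a point mass.

Introduce the coordinates
$$u=d\,(\theta_1,\dots,\theta_n),\qquad v=\tfrac18\Big(\theta_{d-1}-\tfrac1{2d}\Big).$$
Every pair $(u,v)$ with $u\in Q$ and $|v|\le1/(16d)$ comes from a point of $\Theta$, and $|v|\le1/8$ on all of $\Theta$. At a vertex of $\Theta$, the vector $u$ is either $0$ or $d$ times a coordinate vector. Hence $\|b(u(\cdot))\|_\Theta\le2d\|b\|_Q$ for every affine $b$.

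The incumbent always costs $3/4$. At time $0$ every competitor costs $7/8$, so $\Delta_0\equiv0$. Competitors $c>L$ keep that cost. For $t\ge1$, competitor $c\le L$ costs
$$\tfrac34-\tau-\big(b_{t,c}(u)-v\big).$$
By Lemma B.1(i), $|b_{t,c}(u)-v|\le1/4$ on $\Theta$, so this cost lies in $[0,1]$. The first step has drift at most $7/8$. By Lemma B.1(ii), the remaining steps have total drift at most $V/8$. The budget is therefore respected, and for $t\ge1$,
$$\Delta_t(\theta)=\Big(\tau+\max_cb_{t,c}(u)-v\Big)_+ .$$

Let $\theta^\star$ have coordinates $u=0$ and $v=1/(16d)$. Then $\Delta_t(\theta^\star)\le\tau$ for all $t$. For each triple $(t,c,u)$ from Lemma B.1(iii), take the preference with coordinates $u$ and $v=b_{t,c}(u)-\eta$. It exists because $|v|\le1/(64d)+1/A\le1/(16d)$. Its gap is at least $\tau+\eta$ at time $t$ and at most $\tau$ at all earlier times. Lemma C.3 completes the proof. ∎

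### C.3 Proofs of the Main Theorems

*Proof of Theorem 3.1.* For the upper bound, take the false alarms and witnesses of Lemma C.1. Assign alarm $k$ to a competitor $z_i$ that attains $\Delta_{t_k}(\theta^k)>0$. For the alarms assigned to a given $z_i$, put
$$a_k(\theta)=R_{t_k}(z_0,\theta)-R_{t_k}(z_i,\theta)-\tau-\eta/4 .$$
These functions are affine and bounded by $2$, and their total variation is at most $2V$. They are nonpositive at $\theta^\star$ because the alarms are false, and (6) gives the remaining hypotheses of Lemma C.2. Summing over the $K$ competitors proves the upper bound.

For the lower bound, apply Lemma C.4 with $L=1$. Its hypotheses hold because $A\eta\le1$ and $\Gamma_n\le V$. By Lemma A.1(ii), $\Gamma_n(V,A\eta)\ge A^{-n/2}\Gamma_n(V,\eta)$. The final assertion follows from Lemma A.1(i). ∎

*Proof of Theorem 3.2.* The upper bound combines Theorem 3.1 with the bound $4V/\eta$ of Lemma C.1.

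For the lower bound, let $L=\min\{K,\lfloor V^{2^{-n}}\rfloor\}$. Since $n\ge1$, we have $L^2\le V$, so $h=AL^2\eta\le AV\eta$. The assumptions $V\le\eta^{-1/2}$ and $\eta\le A^{-2}$ then give both $h\le1$ and $h\le A/V$. By Lemma A.1(i), $L\Gamma_n(V,h)\le V$, so Lemma C.4 applies. By Lemma A.1(i) and (ii),
$$\Gamma_n(V,h)\ge A^{-n/2}\,\Gamma_n(V,1/V)=A^{-n/2}\,V^{1-2^{-n}} .$$
Since $L\ge\frac12\min\{K,V^{2^{-n}}\}$, the lower bound follows. ∎

*Proof of Theorem 3.3.* The upper bound is Lemma C.1.

For the lower bound, let $\xi$ be uniform on the $2(d-1)$ signed coordinate vectors of $\mathbb R^{d-1}$, and put $\nu(y)=\mathrm{CVaR}_q\langle\xi,y\rangle$. Then $\nu(0)=0$, and $\nu$ is $1$-Lipschitz for the $\ell_\infty$ norm.

Fix $y$, and let $Y=\langle\xi,y\rangle$ and $W=1+q\operatorname{sign}Y$. By symmetry $\mathbb EY=0$ and $\mathbb EW=1$, and we have $0\le W\le1/(1-q)$. Hence $s+\mathbb E(Y-s)_+/(1-q)\ge s+\mathbb E[W(Y-s)]=q\,\mathbb E|Y|$ for every $s$. It follows that
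$$\nu(y)\ge\frac qd\,\|y\|_\infty. \tag{7}$$

Put $\delta=8d\eta/q\le1/d$. The grid $\delta\mathbb Z^{d-1}\cap[0,1/d]^{d-1}$ has $G\ge\max\{2,(d\delta)^{-(d-1)}\}$ points. Traversing its rows in alternating directions orders them as $p_1,\dots,p_G$ with consecutive points at distance $\delta$. Let $T=\min\{G-1,\lfloor V/\delta\rfloor\}$, and write $\bar\theta=(\theta_1,\dots,\theta_{d-1})$.

The incumbent always costs $3/4$. Every competitor costs $7/8$, except that in periods $t\ge1$ the first competitor has the random cost
$$\tfrac34-\tau-\eta+\tfrac18\langle\xi,\bar\theta-p_t\rangle .$$
For each value of $\xi$ this is affine in $\theta$ with values in $[0,1]$, so it defines a valid context law. The total drift is at most $7/8+T\delta/8\le V$. We have $\Delta_0\equiv0$, and for $t\ge1$,
$$\Delta_t(\theta)=\Big(\tau+\eta-\tfrac18\,\nu(\bar\theta-p_t)\Big)_+ .$$
This gap equals $\tau+\eta$ when $\bar\theta=p_t$. By (7), it is at most $\tau$ when $\bar\theta$ is any other grid point.

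Apply Lemma C.3 with $t_k=k$, $\bar\theta^k=p_k$ and $\bar\theta^\star=p_{T+1}$. It gives
$$F_{\mathrm{CVaR}_q}(K,V,\eta)\ge\frac T2\ge\frac14\min\Big\{(d\delta)^{-(d-1)},\ \frac V\delta\Big\}\ge c_{d,q}\min\{\eta^{-(d-1)},\ V/\eta\}. \qquad∎$$
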